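\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\real}{\mathbb{R}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Ton}{T_{\textup{on}}}
\newcommand{\Toff}{T_{\textup{off}}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{On the Asymptotically Exact Jamming Threshold of Uncertain
Linear Systems Under Periodic DoS Attacks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we determine how long a periodic Denial-of-Service (DoS) jammer may act before every deterministic causal control strategy fails. The plant is linear, controllable, exponentially unstable and of order $n\ge2$, with matched, time-varying, norm-bounded uncertainty. Its state is measured exactly and its actuator holds the last command. If transmissions are at least $\tau$ apart and the jammer sleeps for a fixed time $\Toff$, the longest tolerable attack $\Ton$ is asymptotic to $\Toff\log(1/\tau)/(\kappa\mu\tau)$ as $\tau\to0$. Here $\mu$ is the worst-case open-loop growth rate and $\kappa$ is an integer given by a rank condition. With a single input, $\kappa$ is $n$, $\lceil n/2\rceil$ and $\lfloor n/2\rfloor$ for time-, self- and event-triggered control, respectively. When the spacing is unconstrained, a bound on the gain still limits $\Ton$. A sufficiently large bound $U$ on the input amplitude does not: $\Theta(\log(2+\Ton/\log U))$ transmissions per period are then necessary and sufficient to drive the unit ball to the origin.
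\end{abstract}

\section{Introduction}

A plant operated over a wireless link can be cut off from its operator by a \textit{Denial-of-Service (DoS)} attack. An energy-constrained jammer must sleep part of the time, and in that time the operator has to undo the growth of the state during the attack. A basic question in system security is how much communication and actuation this takes.

Shisheh Foroush and Mart\'{\i}nez~\cite{FM12} showed that, for single-input controllable systems of order at most $4$, any identified periodic jammer is beaten by moving the poles far enough to the left and transmitting fast enough. They observed that their method spends two resources together, frequency of communication and actuation effort, and left open whether these can be decoupled. Higher orders, multiple inputs and unknown jammers were later treated in~\cite{FM13,FM16}. De Persis and Tesi~\cite{DT15} replaced periodicity by bounds on the frequency and duration of the attacks, and the recent paper~\cite{SHL26} adapts the gain and the sampling to observed attacks. These works give sufficient conditions for particular designs. Feng and Tesi~\cite{FT17} obtained an optimal condition, using a model-based predictor located at the actuator.

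The question is also one of \textit{triggering control}~\cite{PT07}. Event-triggering improves on periodic sampling by a factor of three for a stochastic integrator~\cite{AB02}. In contrast, under suitable assumptions, it cannot improve the optimal $\ell_2$ gain at the same average rate~\cite{AH23}. The work closest to our impossibility results is that of Xue and Guo~\cite{XG02}, who bounded the uncertainty that any periodically sampled feedback can handle in first-order nonlinear systems. To our knowledge, no sharp jamming threshold is known for uncertain plants over all control and triggering laws.

Uncertainty is what makes the resource question meaningful: with an exact model, a fixed deadbeat controller reaches the origin in one sleeping interval and then survives any attack. We therefore consider controllable, exponentially unstable plants of order $n\ge2$, with any number of inputs, a hold actuator, exact state measurements, and any positive level of matched time-varying uncertainty. For deterministic strategies, we prove the following.
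\begin{enumerate}
\item If transmissions are at least $\tau$ apart and $\Toff$ is fixed, the threshold between stabilizability and instability is
\[
\mu\Ton=(1+o(1))\,\frac{\Toff}{\kappa\tau}\log\frac1\tau\,,\qquad\tau\to0\,.
\]
The integer $\kappa$ is computed for time-, self- and event-triggered control (Theorem~\ref{thm-main}).
\item Under a bound on the feedback gain, no amount of communication beats arbitrarily long attacks (Theorem~\ref{thm-gain}). Together with the first result, this shows that the two resources of~\cite{FM12} cannot be decoupled by any robust design.
\item They can be decoupled if one counts the number of transmissions and the input amplitude instead. With unconstrained spacing, bounded initial states and a large fixed amplitude bound, the optimal number of transmissions per period is of order $\log\Ton$ (Theorem~\ref{thm-amp}).
\end{enumerate}

Two ingredients are classical. The dimension count behind $\kappa$ is that of Gaussian quadrature and of secant varieties of rational normal scrolls; see~\cite{CJ96}. Repeated steering of a nilpotent approximation, and its use for robust stabilization, come from~\cite{LS93,LO01}.

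Section~\ref{sec-problem} formulates the problem and Section~\ref{sec-prel} collects preliminaries. The triggering strategies are built in Section~\ref{sec-strategy} and shown to be asymptotically optimal in Section~\ref{sec-analysis}. Section~\ref{sec-resources} treats the actuation effort. Sections~\ref{sec-examples} and~\ref{sec-conclusions} contain examples and conclusions.

\section{Problem Formulation}\label{sec-problem}

In this section, we describe the plant, the jammer and the strategies available to the operator.

Consider the dynamics
\begin{subequations}\label{eq-plant}
\begin{align}
\dot x(t)&=Ax(t)+B\big(u(t)+w(t)\big)\,,\qquad w(t)=D(t)x(t)\,,\\
u(t)&=u_k\,,\qquad t\in[t_k,t_{k+1})\,,
\end{align}
\end{subequations}
where $x\in\real^n$, $u\in\real^m$, and $u=0$ before the first transmission. The unknown matrix $D(\cdot)$ is measurable, with $\|D(t)\|\le\ell$. Equivalently, $w$ is any measurable signal with $|w|\le\ell|x|$, and we call such a signal \textit{admissible}. This covers uncertain coefficients in the controllable canonical form and sector-bounded nonlinearities.

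Let $\Gamma(t)$ be the supremum, over all $D$, of the norm of the transition matrix of $\dot x=(A+BD)x$ on $[0,t]$. Since $\Gamma$ is submultiplicative, the worst-case growth rate
\begin{equation}\label{eq-mu}
\mu\triangleq\lim_{t\to\infty}\frac{\log\Gamma(t)}{t}=\inf_{t>0}\frac{\log\Gamma(t)}{t}
\end{equation}
is well defined. Throughout, we assume that: (i) $(A,B)$ is controllable, $\rank B=m$ and $n\ge2$; (ii) $\ell>0$; and (iii) $\mu>0$. The last condition holds if $A$ has an eigenvalue with positive real part.

The jammer has period $T=\Toff+\Ton$. Transmissions are possible only in the sleeping intervals $[pT,pT+\Toff]$, $p=0,1,\dots$

\begin{definition}
A \textit{strategy} assigns to each $x(0)$ and $D$ transmission instants $t_k$, finitely many per period, and commands $u_k$. It is causal: the instants in $[0,t]$ and their commands depend only on $x(0)$ and on $D$ restricted to $[0,t)$. A strategy is
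\begin{itemize}
\item \textit{time-triggered} if the instants are fixed in advance;
\item \textit{self-triggered} if each $t_{k+1}$ is determined by the information available at $t_k$;
\item \textit{event-triggered} in general, with no further restriction.
\end{itemize}
It has \textit{dwell time} $\tau$ if always $t_{k+1}-t_k\ge\tau$. It \textit{beats the jammer} if $x(t)\to0$ for all $x(0)$ and $D$. It is \textit{exponentially stabilizing} if $|x(t)|\le Me^{-\alpha t}|x(0)|$, with $M,\alpha>0$ independent of $x(0)$ and $D$.
\end{definition}

Strategies may be nonlinear, discontinuous and have unlimited memory. Those that we construct use only measurements of $x$. By a \textit{continuation} of a trajectory after time $t$, we mean the trajectory obtained by changing $D$ from time $t$ on.

\begin{quote}
\emph{[Problem formulation]}: For each class of strategies, and given limits on communication or actuation, find the largest $\Ton$ for which some strategy beats the jammer.
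\end{quote}

The answer is expressed through the ranks $r_k=\rank[B,AB,\dots,A^{k-1}B]$, with $r_0=0$. Define
\begin{equation}\label{eq-kappa}
\kappa\triangleq
\begin{cases}
\min\{k: r_k\ge n\}\,,&\text{time-triggered},\\
\min\{k: r_k+k\ge n\}\,,&\text{self-triggered},\\
\min\{k: r_k+k+1\ge n\}\,,&\text{event-triggered},
\end{cases}
\qquad
\lambda_\tau\triangleq\frac{\log(1/\tau)}{\kappa\tau}\,.
\end{equation}
Note that $\kappa\ge1$, because $n\ge2$.

Positive constants $c,C$, and those implied by $O(\cdot)$, may change from line to line. They depend only on $A$, $B$, $\ell$, $\Toff$ and, where it appears, an auxiliary number $\eps$.

\section{Preliminaries}\label{sec-prel}

In this section, we rescale the plant, estimate the effect of one attack, and recall a geometric fact.

After linear changes of the state and input coordinates~\cite{DL67}, we may assume that $A=J+BF$, where $(J,B)$ consists of $m$ chains of integrators of lengths $\nu_1,\dots,\nu_m\ge1$. Thus
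\[
B^\top J=0\,,\qquad B^\top B=I\,,\qquad r_k=\sum_i\min\{\nu_i,k\}\,.
\]
We write $\nu=\max_i\nu_i$, which is the time-triggered value of $\kappa$. The change of coordinates alters norms by constant factors only. In particular, admissible signals satisfy $|w|\le C|x|$, and every signal with $|w|\le c|x|$ is admissible.

For $h\in(0,1]$, introduce the scaled time $s=t/h$ and the scaled state $\xi=S_hx$, where $\xi_{i,j}=h^{-(\nu_i+1-j)}x_{i,j}$ is the $j$th state of chain $i$. Then
\begin{equation}\label{eq-norms}
h^\nu|\xi|\le|x|\le h|\xi|\,,\qquad |x|\ge h|B^\top\xi|\,.
\end{equation}
With $A_h=J+BFS_h^{-1}$, the dynamics becomes
\begin{equation}\label{eq-scaled}
\frac{d\xi}{ds}=A_h\xi+B(u+w)=Jξ+Bu+O(h|\xi|)\,.
\end{equation}
We call $d\xi/ds=J\xi+Bu$ the \textit{ideal system}, and write $z=(\xi,u)$. The following facts hold uniformly in $h$.
\begin{itemize}
\item[(F1)] Over a scaled time $d$ without transmissions, $|z|$ changes by a factor between $e^{-Cd}$ and $e^{Cd}$.
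\item[(F2)] On a scaled interval of fixed length, the signals $|w|\le\omega$ displace the final value of $\xi$ over a set that contains the ball of radius $c\omega$ about $0$.
\end{itemize}
The first follows from $|dz/ds|\le C|z|$. The second follows from the Gramian formula, since the pairs $(A_h,B)$ lie in a compact set of controllable pairs.

\begin{proposition}\label{prop-deadbeat}
There are a matrix $K$ and $C_0\ge1$ such that, for all $h\in(0,1]$ and all $D$, sending $u=K\xi(s)$ at $s=0,\dots,\nu-1$ gives $|z|\le C_0|\xi(0)|$ on $[0,\nu)$ and $|\xi(\nu)|\le C_0h|\xi(0)|$.
\end{proposition}
\begin{proof}
A chain of integrators sampled with period $1$ is controllable. Choose a deadbeat gain for each chain, so that the ideal system is at the origin at $s=\nu$. The bounds follow from~\eqref{eq-scaled} and Gronwall's inequality.
\end{proof}

\begin{proposition}\label{prop-jam}
Suppose that no transmission is possible in $(t,t+R)$, and let $Z=|(x(t),u(t))|$.
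\begin{enumerate}
\item[(i)] For each $\eps>0$, every continuation satisfies $|x(t+R)|\le Ce^{(1+\eps)\mu R}Z$.
\item[(ii)] If $R\ge1$, some continuation satisfies $|x(t+R)|\ge ce^{\mu R}Z$.
\end{enumerate}
\end{proposition}
\begin{proof}
Part (i) follows from variation of constants, \eqref{eq-mu} and $\mu>0$.

For (ii), let $Z>0$ and first take $w=0$. Since $B$ is injective, $\max_{[t,t+1]}|x|$ is a norm of $(x(t),u(t))$. Also $|\dot x|\le CZ$ on $[t,t+1]$. Hence $|x|\ge cZ$ on a subinterval of fixed length. For a small constant $c'$, all signals $|w|\le c'Z$ supported there are admissible. By (F2) with $h=1$, they place $x(t+1)$ anywhere in a ball of radius $cZ$.

By~\eqref{eq-mu}, some $D$ on $[t+1,t+R]$ has a transition matrix of norm at least $e^{\mu(R-1)}/2$. The corresponding affine map sends the ball to a set of diameter at least $ce^{\mu R}Z$, which proves (ii).
\end{proof}

We call a set \textit{definable} if it is definable in the structure $\real_{\rm an}$, which is o-minimal~\cite{vdD86}. This includes all sets described by polynomial inequalities, quantifiers, and analytic functions restricted to compact boxes. We use three facts from~\cite[Chs.~4 and~6]{vdD98}:
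\begin{itemize}
\item a definable family of nonempty sets has a definable selection;
\item the union of a definable $k$-parameter family of sets of dimension at most $d$ has dimension at most $k+d$;
\item $\dim(\overline Y\setminus Y)<\dim Y$ for every nonempty definable set $Y$.
\end{itemize}
The following consequence is standard, and we include its proof.

\begin{proposition}\label{prop-porous}
Let $\{\Sigma_q\}$ be a definable family of subsets of $\real^n$, each of dimension less than $n$. There is $\theta>0$ such that, for every $q$ and $R>0$, every ball of radius $R$ contains a point at distance at least $\theta R$ from $\Sigma_q$.
\end{proposition}
\begin{proof}
Adding the center and radius to the parameters, it suffices to consider the unit ball $\mathbb B$. If the statement fails, select definably, for each $\theta\in(0,1)$, a parameter $q(\theta)$ such that every point of $\mathbb B$ is within $\theta$ of $\Sigma_{q(\theta)}$. The set $Y=\{(\theta,y):0<\theta<1,\ y\in\Sigma_{q(\theta)}\}$ has dimension at most $n$. But $\overline Y\setminus Y$ contains $\{0\}\times\mathbb B$, which has dimension $n$. This is a contradiction.
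\end{proof}

\section{Steering Plans and Triggering Strategy}\label{sec-strategy}

Proposition~\ref{prop-deadbeat}, with $h=\tau$, contracts the state by a factor of order $\tau$ in $\nu$ transmissions. In this section, we obtain nearly the same contraction in $\kappa$ transmissions, by using the instants as additional control variables. This works only near special states, so we aim at a small multiple of such a state instead of the origin.

Fix $\eps\in(0,1/4)$ and set $h=\tau$. A \textit{plan} $\pi$ consists of commands $v_1,\dots,v_\kappa\in\real^m$ and nodes $0=\sigma_0<\dots<\sigma_\kappa$, where $v_j$ is held on $[\sigma_{j-1},\sigma_j)$. It takes the ideal system from $\xi$ to $e^{J\sigma_\kappa}(\xi-\Psi(\pi))$, where
\[
\Psi(\pi)\triangleq-\sum_{j=1}^\kappa\int_{\sigma_{j-1}}^{\sigma_j}e^{-Js}Bv_j\,ds\,.
\]

\begin{proposition}\label{prop-rank}
Let $g_0,\dots,g_\kappa$ be chosen among the coordinate vectors $e_1,\dots,e_m$. Let $\pi$ be the plan with $\sigma_j=(1+\eps)j$ and $v_j=g_j+\dots+g_\kappa$.
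\begin{enumerate}
\item[(i)] If each $e_i$ occurs at least $\nu_i-\kappa$ times among $g_1,\dots,g_\kappa$, then $\Psi'(\pi)$ is onto.
\item[(ii)] If the same holds among $g_0,\dots,g_\kappa$, then $Bg_0$ and the range of $\Psi'(\pi)$ span $\real^n$.
\end{enumerate}
\end{proposition}
\begin{proof}
Let $y$ be orthogonal to the range of $\Psi'(\pi)$ and, in case (ii), to $Bg_0$. The polynomial
\[
Q_i(\sigma)=\int_0^\sigma y^\top e^{-Js}Be_i\,ds
\]
has degree at most $\nu_i$. Differentiating $\Psi$ in the commands shows that $Q_i$ vanishes at all $\kappa+1$ nodes. Differentiating in $\sigma_j$, $j\ge1$, gives $y^\top e^{-J\sigma_j}Bg_j=0$; in case (ii) this also holds for $j=0$. So $\sigma_j$ is a double zero of $Q_i$ whenever $g_j=e_i$ for such a $j$. Thus $Q_i$ has at least $\nu_i+1$ zeros with multiplicity, and vanishes identically. Controllability gives $y=0$.
\end{proof}

The total number of occurrences required is $\sum_i\max\{\nu_i-\kappa,0\}=n-r_\kappa$. By~\eqref{eq-kappa}, case (i) can be arranged for the self-triggered value of $\kappa$, and case (ii) for the event-triggered value. If the two values agree, we use the self-triggered strategy for both classes. So in the event-triggered case we assume that $r_\kappa+\kappa=n-1$.

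We now choose two plans $\pi^\pm$ and two directions $g^\pm$.
\begin{itemize}
\item In the self-triggered case, $\pi^+=\pi^-$ is a plan as in (i), and $g^\pm=g_\kappa$.
\item In the event-triggered case, $\pi^+$ comes from a list $(g_0,\dots,g_\kappa)$ as in (ii), and $\pi^-$ from the reversed list. We put $g^+=g_0$ and $g^-=g_\kappa$.
\end{itemize}
In both cases, the last command of $\pi^\pm$ is $g^\mp$. Let $\xi^\pm=\Psi(\pi^\pm)$. There are smooth maps $P^\pm(y,\delta)$ and scalar functions $\phi^\pm(y,\delta)$, defined near $(\xi^\pm,0)$, with $P^\pm(\xi^\pm,0)=\pi^\pm$ and
\begin{equation}\label{eq-implicit}
y=\Psi(P^\pm)+\delta e^{-J\sigma_\kappa(P^\pm)}\xi^\mp+\phi^\pm Bg^\pm\,.
\end{equation}
In the self-triggered case, this is the implicit function theorem, with $\phi^\pm\equiv0$. In the event-triggered case, $\Psi'(\pi^\pm)$ has rank at most $r_\kappa+\kappa=n-1$, so its range is a hyperplane transverse to $Bg^\pm$. We restrict the plans to an $(n-1)$-dimensional affine space through $\pi^\pm$ on which this derivative is injective, and apply the inverse function theorem. Local uniqueness then also gives
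\begin{equation}\label{eq-phi}
\phi^\pm(\xi^\pm+dBg^\pm,0)=d\qquad\text{for small }|d|\,.
\end{equation}
By~\eqref{eq-implicit}, whenever $\phi^\pm(y,\delta)=0$, the plan $P^\pm(y,\delta)$ takes the ideal system from $y$ to $\delta\xi^\mp$.

\begin{definition}\label{def-strategy}
The \textit{triggering procedure} started at time $t_0$ is as follows. In the time-triggered case, it sends $u=KS_\tau x$ every $\tau$ units of time. In the other cases, put
\[
\delta=\tau\log(1/\tau)\,,\qquad\beta=\delta+\tau/\delta\,,\qquad a_k=\delta^k|S_\tau x(t_0)|\,.
\]
If $a_0=0$, it sends $u=0$. Otherwise, it runs in stages, described in scaled time.
\begin{itemize}
\item Stage $0$ sends $\nu$ commands of duration $1$, followed by $a_0g^+$ with planned duration $1+\eps$. The first $\nu$ commands are of size $O(a_0)$, and are chosen so that the ideal system ends the stage at $a_1\xi^+$.
\item Stage $k\ge1$ has sign $+$ for odd $k$ and $-$ for even $k$. From its initial state $\xi$, it executes the plan $P^\pm(\xi/a_k,\delta)$ with the commands multiplied by $a_k$.
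\item Let $\bar s$ be the planned end of stage $k\ge0$. The self-triggered procedure ends the stage at $\bar s$. The event-triggered procedure ends it at the first time after $\bar s-\delta\sqrt\beta$ at which $\phi(\xi/a_{k+1},\delta)=0$, where $\phi$ carries the sign of stage $k+1$.
\end{itemize}
\end{definition}

\begin{theorem}\label{thm-decay}
For each class and all sufficiently small $\tau$, the procedure is well defined and has dwell time $\tau$. For every $D$, and as long as it is not interrupted,
\begin{equation}\label{eq-decay}
|(x(t),u(t))|\le\tau^{-C}e^{-(1-3\eps)\lambda_\tau(t-t_0)}|x(t_0)|\,.
\end{equation}
\end{theorem}
\begin{proof}
The time-triggered case follows by iterating Proposition~\ref{prop-deadbeat} and using~\eqref{eq-norms}.

For the other cases, note that $\delta,\beta\to0$ as $\tau\to0$. Fix neighborhoods on which $P^\pm$ and $\phi^\pm$ are Lipschitz. Choose a constant $\rho>0$ so small that the set $|y-\xi^\pm|\le\rho$, $|\delta|\le\rho$ lies in them, and all durations of $P^\pm$ on this set lie in $[1+\eps/2,1+3\eps/2]$. We show by induction that each stage $k\ge1$ starts with
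\begin{equation}\label{eq-ready}
|\xi/a_k-\xi^\pm|\le\rho\,,\qquad\phi^\pm(\xi/a_k,\delta)=0\,.
\end{equation}

Consider a stage $k\ge0$, and let $\pm$ be the sign of the next one. By construction for $k=0$, and by~\eqref{eq-ready} for $k\ge1$, the ideal system reaches $a_{k+1}\xi^\pm$ at $\bar s$. The last command is $a_kv$, with $|v-g^\pm|\le C\rho$. By~\eqref{eq-scaled}, the true and ideal states differ by $O(\tau a_k)$. Holding the last command therefore gives, for $|d|\le1$,
\begin{equation}\label{eq-arrival}
\frac{\xi(\bar s+\delta d)}{a_{k+1}}=\xi^\pm+dBv+O(\beta)\,.
\end{equation}
Taking $d=0$ proves~\eqref{eq-ready} for the next stage in the self-triggered case.

In the event-triggered case, \eqref{eq-phi} shows that the value of $\phi^\pm(\cdot,\delta)$ at the point~\eqref{eq-arrival} is $d+O(\rho|d|+\beta)$ for $|d|\le\sqrt\beta$. The implied constant does not depend on $\rho$. For $\rho$, and then $\tau$, small enough, this value is negative at $d=-\sqrt\beta$ and positive at $d=\sqrt\beta$. So the event occurs in between, at a point within $O(\sqrt\beta)\le\rho$ of $\xi^\pm$. This completes the induction.

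All scaled durations lie in $[1,1+2\eps]$ for small $\tau$, which gives the dwell time. During stage $k$ we have $|z|\le Ca_k$. Hence, at scaled time $s$ after the start,
\[
|z|\le C\delta^{\,s/((1+2\eps)\kappa)-\nu-3}\,a_0\,.
\]
Now~\eqref{eq-decay} follows from~\eqref{eq-norms}, $\tau\le\delta\le\tau^{1-\eps}$, and $(1-\eps)/(1+2\eps)\ge1-3\eps$.
\end{proof}

\section{Stability Analysis and Optimality of the Triggering Strategy}\label{sec-analysis}

We now present the main result.

\begin{theorem}\label{thm-main}
Consider system~\eqref{eq-plant} under assumptions (i)--(iii) of Section~\ref{sec-problem}. Fix one of the three classes of strategies, $\Toff>0$ and $\eta\in(0,1)$. There is $\tau_0>0$ such that, for all $\tau\in(0,\tau_0)$ and $\Ton>0$:
\begin{enumerate}
\item[(i)] If $\mu\Ton\le(1-\eta)\lambda_\tau\Toff$, some strategy of the class with dwell time $\tau$ is exponentially stabilizing.
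\item[(ii)] If $\mu\Ton\ge(1+\eta)\lambda_\tau\Toff$, then for every strategy of the class with dwell time $\tau$, and every $x(0)\ne0$, some $D$ makes $x$ unbounded.
\end{enumerate}
\end{theorem}
\begin{proof}
The proof has three steps:
\begin{enumerate}
\item We balance the decay in Theorem~\ref{thm-decay} against the growth during attacks, which gives (i).
\item We show that the uncertainty can force the operator to spend almost $\kappa$ units of scaled time on each contraction by a factor $\tau$.
\item We repeat this construction over all periods, which gives (ii).
\end{enumerate}

\textbf{Step 1.} Take $\eps=\eta/5$. Start the procedure of Definition~\ref{def-strategy} at time $\tau$ after the beginning of each sleeping interval, and run it until the jammer wakes up. This is a strategy of the required class, with dwell time $\tau$.

Over the first $d$ units of a sleeping interval, $|(x,u)|$ is multiplied by at most $\tau^{-C}e^{-(1-3\eps)\lambda_\tau d}$, by Theorem~\ref{thm-decay}. Over the first $d$ units of an attack, it is multiplied by at most $Ce^{(1+\eps)\mu d}$, by Proposition~\ref{prop-jam}(i). Let $j(t)$ be the number of sleeping intervals that begin in $[0,t]$, and let $L(t)$ be the total sleeping time in $[0,t]$. Then, for $x(0)\neq0$,
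\[
\log\frac{|x(t)|}{|x(0)|}\le C(j(t)+1)\log\frac1\tau+(1+\eps)\mu t-(1-3\eps)\lambda_\tau L(t)\,.
\]
For some number $b_0$ and all $t\ge0$, the jammer satisfies
\begin{equation}\label{eq-average}
j(t)\le\frac tT+b_0\,,\qquad L(t)\ge\frac{\Toff}{T}\,t-b_0\,.
\end{equation}
Since $(1+\eps)(1-\eta)\le1-4\eps$, the resulting coefficient of $t/T$ is at most
\[
C\log(1/\tau)+(1+\eps)\mu\Toff-\eps\lambda_\tau\Toff\,.
\]
This is negative for small $\tau$, which proves (i).

\textbf{Step 2.} Choose now $\eps\in(0,1/8)$ with $\kappa/(\kappa-3\eps)\le1+\eta/2$. Fix any strategy of the class with dwell time $\tau$. We work in scaled variables with $h=\tau$, so transmissions are at least $1$ apart.

\begin{claim}\label{claim-step}
There are constants $c>0$ and $\eps'\in(0,\eps)$ such that the following holds for small $\tau$. Given a trajectory and $s_0\ge0$, let $Z=|z(s_0)|$. Then there are a continuation after $\max\{0,s_0-2\eps\}$ and a time $s_1$ for which one of the following holds:
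\begin{enumerate}
\item[(a)] $s_0+\eps'\le s_1\le s_0+\kappa+1$ and $|z(s_1)|\ge cZ$;
\item[(b)] $s_1=s_0+\kappa-3\eps$ and $|z(s_1)|\ge c\tau Z$.
\end{enumerate}
\end{claim}

\noindent\emph{Proof of Claim~\ref{claim-step}:} Write $\bar u=u(s_0)$. We distinguish two cases.

\textbf{Case (i): $|\xi(s_0)|\ge\eps|\bar u|/2$.} Then $|\xi(s_0)|\ge cZ$. Since $|d\xi/ds|\le C|z|$, there is a constant $\eps'\in(0,\eps)$ such that $|\xi|\ge|\xi(s_0)|/2$ until $s_0+\eps'$ or the next transmission, whichever comes first. At most one transmission occurs in $(s_0,s_0+\eps']$, and it does not change $\xi$. By (F1), (a) holds with $s_1=s_0+\eps'$ on the given trajectory.

\textbf{Case (ii): $|\xi(s_0)|<\eps|\bar u|/2$.} Then $|\bar u|\ge cZ>0$, so there is a last transmission $\sigma_0\le s_0$. Put
\[
b=\begin{cases}s_0-\eps\,,&\text{if }\sigma_0\le s_0-2\eps,\\ s_0+2\eps\,,&\text{otherwise},\end{cases}
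\qquad I=[b-\eps,b]\,.
\]
In both situations, $\sigma_0\le b-\eps$ and there is no transmission in $(\sigma_0,b-\eps]$. Also $\eps\le|s-s_0|\le2\eps$ on $I$. We consider only continuations after $b-\eps$.

While $\bar u$ is held, \eqref{eq-scaled} gives $d(B^\top\xi)/ds=\bar u+O(\tau Z)$. Integrate this along the given trajectory from $s_0$ to $b-\eps$, and then along any continuation. For $s\in I$, up to the first new transmission, we obtain
\begin{equation}\label{eq-top}
|B^\top\xi(s)|\ge\eps|\bar u|-\tfrac\eps2|\bar u|-C\tau Z\ge cZ\,.
\end{equation}
Suppose that some continuation transmits in $(b-\eps,b]$, say at $\sigma$. Then $|z(\sigma)|\ge cZ$ by~\eqref{eq-top}, and (a) holds with $s_1=\sigma+1/2$ by (F1).

We may thus assume that no continuation transmits in $(b-\eps,b]$. By~\eqref{eq-norms} and~\eqref{eq-top}, every signal $|w|\le c\tau Z$ on $I$ is admissible, for a small enough $c$. By (F2), such signals place $\xi(b)$ anywhere in a ball $\mathbb B$ of radius $c\tau Z$. After time $b$ we set $w=0$.

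It remains to choose the point of $\mathbb B$. Let $s_*=s_0+\kappa-3\eps$. Since $s_*-b<\kappa$, the interval $(b,s_*]$ contains $j\le\kappa$ transmission instants $\sigma_1<\dots<\sigma_j$. For $j\ge1$, let $E(\sigma_1,\dots,\sigma_j)$ be the subspace of states at time $\sigma_1$ from which the ideal system can reach $0$ at time $\sigma_j$, with a constant input on each $[\sigma_i,\sigma_{i+1})$. Each chain is driven by $j-1$ scalars, so
\[
\dim E\le\sum_i\min\{\nu_i,j-1\}\le r_{\kappa-1}\,.
\]
Let $\Sigma$ be the set of all $y\in\real^n$ such that
\begin{equation}\label{eq-sigma}
e^{A_\tau(\sigma_1-b)}y+\int_0^{\sigma_1-b}e^{A_\tau s}B\bar u\,ds\in E(\sigma_1,\dots,\sigma_j)
\end{equation}
for some $1\le j\le\kappa$ and some instants in $(b,s_*]$, subject to the following restriction.
\begin{itemize}
\item In the time-triggered case, they are the scheduled instants. None is free.
\item In the self-triggered case, $\sigma_1$ is the instant decided at $\sigma_0$, which is common to all our continuations. At most $\kappa-1$ instants are free.
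\item In the event-triggered case, there is no restriction. At most $\kappa$ instants are free.
\end{itemize}
Accordingly, $\dim\Sigma$ is at most $r_{\kappa-1}$, $r_{\kappa-1}+\kappa-1$ or $r_{\kappa-1}+\kappa$. In each case this is less than $n$, by the minimality in~\eqref{eq-kappa}.

The sets $\Sigma$ belong to a single definable family, whose parameters are $A_\tau$, $\bar u$ and the prescribed differences $\sigma_i-b$. Indeed, $A_\tau$ and all $\sigma_i-b$ range over bounded sets that do not depend on $\tau$. By Proposition~\ref{prop-porous}, we can choose $\xi(b)\in\mathbb B$ with
\begin{equation}\label{eq-far}
\dist(\xi(b),\Sigma)\ge c\tau Z\,.
\end{equation}

Consider the resulting trajectory, with its instants $\sigma_1,\dots,\sigma_j$ in $(b,s_*]$. If $j=0$, then $|z(s_*)|\ge|\bar u|$ and (b) holds. Otherwise, let $V=\max_{1\le i<j}|u(\sigma_i)|$, with $V=0$ if $j=1$. Solving~\eqref{eq-scaled} backward from $\sigma_j$ gives $|\xi|\le C(|\xi(\sigma_j)|+V)$ on $[\sigma_1,\sigma_j]$. Comparing with the ideal solution that has the same inputs and ends at $0$, we get
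\[
\dist\big(\xi(\sigma_1),E(\sigma_1,\dots,\sigma_j)\big)\le C\big(|\xi(\sigma_j)|+\tau V\big)\,.
\]
The affine map in~\eqref{eq-sigma} sends $\xi(b)$ to $\xi(\sigma_1)$, and its inverse has Lipschitz constant at most $C$. Hence~\eqref{eq-far} yields
\[
|\xi(\sigma_j)|+\tau V\ge c\tau Z\,.
\]
If $V\ge cZ/2$, take $\sigma_i$ at which $V$ is attained; then (a) holds with $s_1=\sigma_i+1/2$. Otherwise $|\xi(\sigma_j)|\ge c\tau Z/2$. There is no transmission in $(\sigma_j,s_*]$, so (b) follows from (F1). This proves the claim.\hfill$\bullet$

\medskip
\textbf{Step 3.} Let $X_0=|x(0)|$, and $X_p=|x(pT-\tau)|$ for $p\ge1$. We construct $D$ period by period so that $X_{p+1}\ge2X_p$. Note that $\Ton\ge2$ for small $\tau$, under the hypothesis of (ii).

Start from $s_0=0$ if $p=0$, and from $s_0=pT/\tau-1/2$ otherwise. By~\eqref{eq-norms} and (F1), $|z(s_0)|\ge cX_p$. Apply Claim~\ref{claim-step} repeatedly, each time from the time $s_1$ just obtained, until this time exceeds $(pT+\Toff)/\tau$. These continuations do not change $X_0,\dots,X_p$.

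The scaled time used is at most $S=\Toff/\tau+\kappa+2$. So there are at most $S/\eps'$ applications, of which at most $S/(\kappa-3\eps)$ are of type (b). By~\eqref{eq-norms}, at the final time,
\[
|(x,u)|\ge\tau^\nu e^{-CS}\,\tau^{S/(\kappa-3\eps)}X_p\,.
\]
The jammer is then active. Apply Proposition~\ref{prop-jam}(ii) up to time $(p+1)T-\tau$, which is at least $\Ton-1$ later. We obtain
\[
\log\frac{X_{p+1}}{X_p}\ge\mu\Ton-\frac{\kappa}{\kappa-3\eps}\lambda_\tau\Toff-\frac C\tau\ge\frac\eta2\lambda_\tau\Toff-\frac C\tau\,.
\]
This exceeds $\log2$ for small $\tau$, because $\tau\lambda_\tau\to\infty$. On each bounded interval, $D$ is changed only finitely often. The construction therefore defines a single $D$, and by causality its trajectory satisfies $X_p\ge2^pX_0$.
\end{proof}

\begin{remark}
In the time-triggered class, the optimum is attained by a static law $u=KS_\tau x(t_k)$ with equally spaced transmissions in each sleeping interval. Thus the controller structure of~\cite{FM12}, with a deadbeat gain, is asymptotically optimal among all strategies with a fixed schedule.
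\end{remark}

\begin{remark}
Step 1 uses periodicity only through~\eqref{eq-average}. If the operator can sense whether the channel is jammed, and may restart its procedure accordingly, part (i) holds for every jammer that satisfies these average frequency and duration bounds. The attack times need not be known in advance.
\end{remark}

\section{Communication Versus Actuation Effort}\label{sec-resources}

Theorem~\ref{thm-main} shows that a fixed dwell time limits $\Ton$, whatever the actuation effort. In this section, we drop the dwell time and limit the effort instead. We first bound what a single command can achieve.

\begin{proposition}\label{prop-one}
Suppose that $x(t)\ne0$ and $|u(t)|\le G|x(t)|$, where $G\ge1$. There is a continuation such that, up to the next transmission,
\begin{align}
|x(t+d)|&\ge e^{-CGd}|x(t)|\,,&&0\le d\le c_1/G\,,\label{eq-short}\\
|x(t+d)|&\ge cG^{-\nu}|x(t)|\,,&&0\le d\le\Toff\,,\label{eq-long}
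\end{align}
where $c_1\in(0,1]$ is a constant.
\end{proposition}
\begin{proof}
It suffices to construct $D$ with $\bar u=u(t)$ held forever. Let $X=|x(t)|$ and $h=c_1/G$. For small $c_1$, every admissible signal gives $|x(t+d)-x(t)|\le CGXd\le X/2$ for $d\le h$. This proves~\eqref{eq-short}, and~\eqref{eq-long} for $d\le h$.

All signals $|w|\le cX$ are then admissible on $[t,t+h]$. By (F2) and~\eqref{eq-norms}, they place $x(t+h)$ anywhere in a ball of radius $ch^\nu X$. The curves
\[
\gamma(d)=-\int_0^de^{-As}B\bar u\,ds\,,\qquad0\le d\le\Toff\,,
\]
form a definable family of sets of dimension at most $1<n$. By Proposition~\ref{prop-porous}, choose $x(t+h)$ at distance at least $ch^\nu X$ from the curve, and set $w=0$ afterwards. Then $x(t+h+d)=e^{Ad}(x(t+h)-\gamma(d))$, which gives~\eqref{eq-long}.
\end{proof}

\begin{theorem}\label{thm-gain}
Under assumptions (i)--(iii) of Section~\ref{sec-problem}, suppose that a strategy beats the jammer and always satisfies $|u_k|\le G|x(t_k)|$, with $G\ge2$. Then $\Ton\le CG\log G$.
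\end{theorem}
\begin{proof}
Suppose that $x(pT)\ne0$ and $|u(pT)|\le G|x(pT)|$, as is the case for $p=0$ when $x(0)\ne0$. Apply Proposition~\ref{prop-one} at $pT$ and at each later transmission in the sleeping interval. This process ends, since otherwise the limiting $D$ would cause infinitely many transmissions in one period.

By~\eqref{eq-short}, the holding intervals of length at most $c_1/G$ together multiply $|x|$ by at least $e^{-CG\Toff}$. There are at most $G\Toff/c_1$ longer ones, to which~\eqref{eq-long} applies. Hence
\[
|x(pT+\Toff)|\ge e^{-CG\log G}|x(pT)|\,.
\]
If $\Ton$ exceeds a large enough multiple of $G\log G$, Proposition~\ref{prop-jam}(ii) makes $|x((p+1)T)|$ larger than both $2|x(pT)|$ and the norm of the held input. Our supposition then holds for $p+1$, and by induction $x$ is unbounded.
\end{proof}

A bound on the amplitude of the input behaves differently, since it allows the gain to grow as the state shrinks.

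\begin{theorem}\label{thm-amp}
Under assumptions (i)--(iii) of Section~\ref{sec-problem}, there is $U_0>1$, depending on the plant and $\Toff$, such that the following holds for all $U\ge U_0$ and $\Ton>0$. Let $\Lambda=2+\Ton/\log U$.
\begin{enumerate}
\item[(i)] Some time-triggered strategy is exponentially stabilizing, satisfies $|u(t)|\le U|x(0)|$, and uses at most $\nu\log\Lambda/\log(1+1/\nu)+C$ transmissions per period.
\item[(ii)] Suppose that a strategy of any class, for all $|x(0)|\le1$ and all $D$, achieves $x(t)\to0$ with $|u|\le U$ and at most $N$ transmissions per period. Then $N\ge\max\{1,\log\Lambda/\log(\nu+1)-C\}$.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) Let $C_0$ be as in Proposition~\ref{prop-deadbeat}, and put
\[
M=U/C_0\,,\qquad h_0=M^{-1/\nu}\,,\qquad h_{k+1}=h_k(C_0h_k)^{1/\nu}\,.
\]
For large $U_0$, we have
\[
C_0h_k=(C_0h_0)^{(1+1/\nu)^k}\le U^{-(1+1/\nu)^k/(2\nu)}\,,\qquad\nu\sum_kh_k\le\Toff\,.
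\]
Starting at $pT$, apply Proposition~\ref{prop-deadbeat} successively with $h=h_0,h_1,\dots$ Let $X=|x(pT)|$. We claim that round $k$ starts with $|S_{h_k}x|\le MX$. For $k=0$ this is~\eqref{eq-norms}. If it holds for $k$, then $|u|\le UX$ during the round, and at its end
\[
|S_{h_{k+1}}x|\le(h_k/h_{k+1})^\nu\,C_0h_kMX=MX\,.
\]
After $k$ rounds, $|x|\le h_kMX$, and we send $u=0$. By Proposition~\ref{prop-jam}(i),
\[
|x((p+1)T)|\le Ce^{2\mu T}\,U^{1-(1+1/\nu)^k/(2\nu)}X\,.
\]
This is at most $X/2$ once $(1+1/\nu)^k\ge C\Lambda$. The least such $k$ gives (i), with $\nu k+1$ transmissions.

(ii) Without transmissions, repeated use of Proposition~\ref{prop-jam}(ii) makes $x$ unbounded, so $N\ge1$. If $\Ton<1$, then $\Lambda$ is bounded and there is nothing more to prove. Let $\Ton\ge1$, and put $y=\log\max\{1,U/|x|\}$. Proposition~\ref{prop-one}, with $G=e^y$, ensures that one holding interval within a sleeping interval takes $y$ to at most $(\nu+1)y+C$. There are at most $N+1$ such intervals per period.

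Fix $x(0)\ne0$ in the unit ball, and suppose that $|x(pT)|\ge|x(0)|$. Then $y\le\log U+C$ at $pT$, and so $y\le(\nu+1)^{N+1}(\log U+C)$ at $pT+\Toff$. Proposition~\ref{prop-jam}(ii) gives a continuation with
\[
\log|x((p+1)T)|\ge\mu\Ton-(\nu+1)^{N+1}(\log U+C)-C\,.
\]
If the right-hand side were at least $\log|x(0)|$, induction would contradict $x(t)\to0$. Therefore $\Lambda\le C(\nu+1)^N$, which proves (ii).
\end{proof}

\begin{remark}
For $\nu=1$, the optimal number of transmissions is $\log_2\Lambda+O(1)$. For $\nu\ge2$, the two bounds have the same order but different leading constants, and we do not determine the optimal constant.
\end{remark}

\section{Examples}\label{sec-examples}

We now evaluate the threshold of Theorem~\ref{thm-main} in some cases. With a single input, $r_k=\min\{k,n\}$, so the three values of $\kappa$ are $n$, $\lceil n/2\rceil$ and $\lfloor n/2\rfloor$.

\subsection{Example 1: third- and fifth-order systems}

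For the third-order plant of~\cite{FM12}, with any $\ell>0$, the values are $3$, $2$ and $1$. At the same small dwell time, event-triggering tolerates attacks asymptotically three times as long as any fixed schedule does. Its plans have one command $v$, of duration $\sigma$, and
\[
\Psi=-v\,(\sigma^3/6,\,-\sigma^2/2,\,\sigma)^\top\,.
\]
To leading order, the operator transmits when the state crosses the cone $3x_1x_3=2x_2^2$, and sends $u=x_3^2/(2x_2)$. The term in $\delta$ in~\eqref{eq-implicit} ensures that the next crossing occurs at a suitable point. For the fifth-order plant of~\cite{FM12}, the values are $5$, $3$ and $2$.

\subsection{Example 2: multi-input systems}

For $m$ chains of equal length $\nu$, the three values are
\[
\nu\,,\qquad\Big\lceil\frac{m\nu}{m+1}\Big\rceil\,,\qquad\Big\lceil\frac{m\nu-1}{m+1}\Big\rceil\,.
\]
They coincide when $m>\nu$, and then no triggering law improves on periodic transmission to leading order. For a general plant, $\nu-\kappa\le n-r_\kappa$. By~\eqref{eq-kappa}, the asymptotic improvement $\nu/\kappa$ is therefore at most $2$ for self-triggering and at most $3$ for event-triggering.

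\section{Conclusions and Future Work}\label{sec-conclusions}

We have considered controllable, unstable linear systems of order at least two, with matched time-varying uncertainty and a hold actuator, under periodic DoS attacks. For three classes of deterministic triggering strategies, we have found the longest tolerable attack to leading order in the dwell time. Robustly beating longer and longer attacks requires both the peak frequency of communication and the gain to grow. In contrast, the input amplitude can stay bounded while the number of transmissions grows logarithmically.

Our results assume exact measurements, no additive disturbance and a known input matrix. It remains open how the threshold changes without these assumptions, and what the optimal constant in Theorem~\ref{thm-amp} is for $\nu\ge2$.

\end{document}
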